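# THE COST OF AN UNKNOWN MEAN IN POLYNOMIAL-TIME ESTIMATION OF SINGLE-INDEX HETEROSCEDASTICITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* When the mean and the variance of a response each depend on a single index, the variance index is usually expected to be estimable as accurately as if the mean were known. We study this oracle property for estimators that run in polynomial time. There are $p$ standard normal predictors, with $n^c\le p\le n^{1-c}$, and the mean link is Hölder of order $s$. We impose conditions on the moments of the response and on the strength of the heteroscedasticity, and state rates up to arbitrarily small powers of $n$. Without a computational constraint, the minimax rate is the oracle rate $(p/n)^{1/2}$ whenever $s\ge1/2$. We give a polynomial-time procedure with rate $(p/n)^{s/(2s+1)}$ for every $s>0$. If learning with errors is hard, no polynomial-time estimator does better, even for normal errors and a quadratic variance link. Under the same assumption, a second index in the mean leaves polynomial-time estimators with no polynomial rate at all.

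*Key words and phrases:* Conditional variance, learning with errors, minimax rate, oracle property, single-index model.

## 1. Introduction

The variance of a response is measured around a mean that must itself be estimated. How much accuracy this costs is a basic question of variance function estimation, going back to Hall and Carroll (1989). Fan and Yao (1998) showed that a twice differentiable mean of one predictor costs nothing to first order. Wang et al. (2008) and Cai, Levine, and Wang (2009) found the cost of a rougher mean under fixed designs. Random designs are treated by Shen et al. (2020), Aronow and Lopatto (2026), and Dobriban et al. (2026). In all of this work the dimension is fixed, and the cost vanishes once the mean is smooth enough.

To accommodate many predictors, Zhu, Dong, and Li (2013) modeled a response $Y$ and predictors $\mathbf x\in\mathbb R^p$ by
$$\operatorname{var}(Y\mid\mathbf x)=\sigma^2(\boldsymbol\beta_0^{\mathrm T}\mathbf x),\tag{1.1}$$
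$$m(\mathbf x):=E(Y\mid\mathbf x)=\ell(\boldsymbol\alpha_0^{\mathrm T}\mathbf x),\tag{1.2}$$
with unknown links and unit vectors. For fixed $p$, they found that estimating equations based on residuals behave like those based on the errors $\varepsilon=Y-m(\mathbf x)$. They regarded the form (1.2) as inessential, and left large $p$ and multiple indices open. Na and Kolar (2021) let $p$ grow and obtained oracle rates in polynomial time for a known design. Their result relies on an accurate preliminary estimate of the mean. It leaves open what happens when the mean is too hard to compute, but large enough to distort the squared residuals.

We answer this question for normal predictors with $n^c\le p\le n^{1-c}$. Let $\ell$ be Hölder of order $s$, and assume the moment and signal conditions of Appendix A. The minimax rates for $\boldsymbol\beta_0$, up to arbitrarily small powers of $n$, are as follows. The lower bounds in the last column assume that learning with errors (LWE) is hard.

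| Mean | Any estimator | Polynomial time |
|---|---|---|
| one index, $s\ge1/2$ | $(p/n)^{1/2}$ | $(p/n)^{s/(2s+1)}$ |
| two indices, $s\ge1$ | $(p/n)^{1/2}$ | no polynomial rate |

Thus no finite smoothness of the mean restores the oracle property in polynomial time. The index is a parametric target, yet it has the classical nonparametric rate, with $n/p$ as the sample size. The single-index form of the mean also turns out to be essential.

Computational barriers are known for learning a *mean* index. Bruna et al. (2021) introduced continuous LWE, Gupte, Vafa, and Vaikuntanathan (2022) derived its hardness from LWE, and Song, Zadik, and Bruna (2021) applied it to periodic links. Damian et al. (2024) characterized the sample size that statistical query and low-degree algorithms need for a given link. These results concern whether a hidden direction can be found. Here $\boldsymbol\beta_0$ is easy to estimate consistently, and the hardness of a nuisance function determines its exact rate. The main difficulty is that the least favorable laws leak information about the hidden direction through their second moments, so the existing reductions do not apply. We show that revealing a few further linear measurements turns this leakage into a nearly normal posterior, inside which an LWE secret can be placed.

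Section 2 gives the procedure and the upper bounds, Section 3 gives the computational lower bounds, and Section 4 discusses their scope. Conditions and proofs are in the Appendix.

## 2. A New Procedure and Its Theoretical Properties

Write $\operatorname{dist}(\mathbf b,V)$ for the distance from a unit vector $\mathbf b$ to the span of $V$. Between two unit vectors this is the sine of their angle. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put
$$e_n=(p/n)^{1/2},\qquad \delta_n=(p/n)^{s/(2s+1)},\qquad t_n=e_n/\delta_n,$$
so that $t_n^{2s}=\delta_n$.

Let $\mathcal P_1$ be the class of laws satisfying (1.1), (1.2), and (C1)–(C4) of Appendix A, where $M\ge2$ is a fixed constant. Define $\mathcal P_2$ in the same way, with $\ell$ a function of two orthonormal indices. We write $U\prec a_n$ if, for all $\eta,D>0$, $P(|U|>n^\eta a_n)\le n^{-D}$ for large $n$, uniformly over the class.

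### 2.1. A mean that cannot be found does limited harm

For a random variable $W\ge0$, let
$$F_W(\boldsymbol\mu)=E\{W\exp(\boldsymbol\mu^{\mathrm T}\mathbf x-\|\boldsymbol\mu\|^2/2)\},$$
$$\mathbf H_W(\boldsymbol\mu)=\nabla^2F_W(\boldsymbol\mu)=E\big[W\exp(\boldsymbol\mu^{\mathrm T}\mathbf x-\|\boldsymbol\mu\|^2/2)\{(\mathbf x-\boldsymbol\mu)(\mathbf x-\boldsymbol\mu)^{\mathrm T}-\mathbf I\}\big].$$
At $\boldsymbol\mu=\mathbf 0$ this is the principal Hessian matrix of Li (1992). The shift $\boldsymbol\mu$ lets us also handle links with no average curvature.

Suppose that we ignore the mean and take $W=(Y-\bar y)^2$ for a constant $\bar y$. Then $F_W$ is a function of $\boldsymbol\alpha_0^{\mathrm T}\boldsymbol\mu$ plus a function of $\boldsymbol\beta_0^{\mathrm T}\boldsymbol\mu$, so
$$\mathbf H_W(\boldsymbol\mu)=a_1\boldsymbol\alpha_0\boldsymbol\alpha_0^{\mathrm T}+a_2\boldsymbol\beta_0\boldsymbol\beta_0^{\mathrm T}.\tag{2.1}$$
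The first term biases the leading eigenvector. It also reveals $\boldsymbol\alpha_0$: if the bias exceeds $\delta_n$, then $\boldsymbol\alpha_0$ lies within about $t_n$ of the leading eigenplane of the sample matrix. A direction that close to $\boldsymbol\alpha_0$ detects any mean whose variance is much larger than $t_n^{2s}=\delta_n$. Once the mean is detected, one further step estimates it well enough to be subtracted.

### 2.2. The procedure and its rate

Split the sample into a fixed number of equal folds. Each stage below uses a fresh fold, and clipping is to $[-M,M]$. Let $s_0=\min(s,1/2)$ and
$$h=n^{-1/(2s_0+1)},\qquad\Lambda_n=(p/n)^{2s_0/(2s_0+1)},\qquad T_0=16M\{M+M\exp(2M)\}^2.$$
We use two routines.

*Hessian of $W$.* Let $\mathbf g$ be the unit vector along the average of $W\mathbf x$. On a fresh fold, compute the sample versions of $\mathbf H_W(-jT_0\mathbf g/n)$ for $j=0,\dots,n$. Return the one with the largest operator norm. Eigenvectors are ordered by absolute eigenvalue.

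*Regressogram along $\mathbf b$.* Cover $[-\log n,\log n]$ by bins of length $h$. On a bin $J$, let $\widehat f_{\mathbf b}$ be the clipped average of $Y1(\mathbf b^{\mathrm T}\mathbf x\in J)/P(Z\in J)$. Set $\widehat f_{\mathbf b}=0$ outside the bins.

The estimator $\widehat{\boldsymbol\beta}$ is computed as follows.

1. Let $\bar y$ be the clipped average of $Y$, and let $\widehat{\mathbf H}$ be the Hessian of $(Y-\bar y)^2$. Let $\widetilde{\boldsymbol\beta}$ be its leading eigenvector, and $V$ the span of its two leading eigenvectors.
2. Among $n$ equally spaced unit vectors in $V$, choose $\mathbf b$ to maximize $\operatorname{var}\{\widehat f_{\mathbf b}(Z)\}$. If the maximum is at most $\Lambda_n$, return $\widetilde{\boldsymbol\beta}$.
3. Otherwise put $\psi=\widehat f_{\mathbf b}-E\widehat f_{\mathbf b}(Z)$ and $\widetilde\psi(z)=\varphi(z)^{-1}\int_z^\infty\psi\varphi$. Let $\widehat{\boldsymbol\alpha}$ be the unit vector along the average of $Y\boldsymbol\Psi(\mathbf x)$, where
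$$\boldsymbol\Psi(\mathbf x)=\psi(\mathbf b^{\mathrm T}\mathbf x)\mathbf b+\widetilde\psi(\mathbf b^{\mathrm T}\mathbf x)\{\mathbf x-E(\mathbf x\mid\mathbf b^{\mathrm T}\mathbf x)\}.$$
4. Put $\widehat m(\mathbf x)=\widehat f_{\widehat{\boldsymbol\alpha}}(\widehat{\boldsymbol\alpha}^{\mathrm T}\mathbf x)$. Return the leading eigenvector of the Hessian of $\{Y-\widehat m(\mathbf x)\}^2$.

Step 3 is a weighted average derivative estimator in the sense of Härdle and Stoker (1989). It uses the centered instrument of Zhu, Dong, and Li (2013).

Our first result is the benchmark for unrestricted computation. Its proof is standard.

**Theorem 1.** *Assume* (C1)–(C4) *and let $d\in\{1,2\}$. Some estimator has error $\prec e_n+n^{-2s/(2s+d)}$ over $\mathcal P_d$, which is $\prec e_n$ when $s\ge d/2$. Conversely, there is $c_0>0$ such that, for large $n$, every estimator has error at least $c_0e_n$ with probability at least $1/2$ under some law in $\mathcal P_d$ with $m=0$.*

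**Theorem 2.** *Assume* (C1)–(C4) *and let $s>0$. The estimator $\widehat{\boldsymbol\beta}$ is computable in polynomial time, and $\operatorname{dist}(\widehat{\boldsymbol\beta},\boldsymbol\beta_0)\prec\delta_n$ over $\mathcal P_1$. The same estimator serves for all $s\ge1/2$.*

No smoothness of $\sigma^2(\cdot)$ is needed for either theorem.

## 3. Limits of Polynomial-Time Estimation

Call a function $v$ *regular* if it has the following properties: it is infinitely differentiable, $\inf v>0$, it and each of its derivatives grow at most polynomially, and $E\{v(Z)Z\}$ and $E\{v(Z)(Z^2-1)\}$ are not both zero. Let $\mathcal G_d(v)$ consist of the laws in $\mathcal P_d$ under which $Y\mid\mathbf x$ is normal and $\sigma^2(y)=v(\lambda y)$ for some $\lambda\in[1,2]$.

**Theorem 3.** *Assume* (C1)–(C4) *and the LWE hypothesis* (H) *of Appendix A, and let $s>0$. Consider three cases.*

(a) *$d=1$, $v(y)=1+y^2$, and $\rho_n=\delta_n$.*

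(b) *$d=1$, $v$ is any regular function, $M$ is large enough depending on $v$, and $\rho_n=n^{-(4s+1)/(8s+6)}$.*

(c) *$d=2$, $v(y)=1+y^2$, and $\rho_n=1$.*

*In each case, for every polynomial-time estimator $\check{\boldsymbol\beta}$ and every $\eta>0$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal G_d(v)}P\{\operatorname{dist}(\check{\boldsymbol\beta},\boldsymbol\beta_0)\ge n^{-\eta}\rho_n\}\ge1/2.$$

Theorems 2 and 3(a) identify the polynomial-time minimax exponent over $\mathcal P_1$ for every $s>0$. By Theorem 1, unrestricted estimators are polynomially faster for every such $s$. Part (b) shows that the gap is not peculiar to quadratic links. It rules out the oracle rate for every regular link when $p\le n^{2/(4s+3)-\eta}$ for some $\eta>0$.

The construction for (a) rests on the identity
$$(z_1+\iota rT)^2+r(z_1-\iota T)^2=(1+r)(z_1^2+rT^2),\qquad\iota=\pm1.$$
The first square on the left is the true heteroscedasticity. The second is the variance imitated by an oscillating mean with index $z_1-\iota T$. Their sum does not reveal the sign $\iota$, which moves $\boldsymbol\beta_0$ by about $r$. We tilt $T$ by $t_n$ toward a random direction. This tilt is just too small to be recovered from second moments, and just large enough to hide the oscillation.

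The use of a moment-matched mean to imitate noise comes from Wang et al. (2008) and Shen et al. (2020). Our conversion of LWE samples to normal predictors adapts Gupte, Vafa, and Vaikuntanathan (2022) and Peikert (2010). Diakonikolas et al. (2022) also turn LWE samples into a prescribed response law. For other forms of hardness under leakage, see Brakerski and Döttling (2020) and Brennan and Bresler (2020). The new element of the reduction is Step 3 of the proof, which gives the sharp dependence on $p$.

## 4. Discussion

Our results concern worst-case risk with growing $p$, so they do not conflict with asymptotic theory for fixed $p$ and fixed links. The least favorable means are weak and have essentially no linear trend. The results show that such a mean cannot be dismissed merely because it is smooth and hard to detect.

The lower bounds are conditional on (H). They hold for every larger model, including models with unknown or non-normal designs. The upper bound uses normal predictors with known covariance, and we do not know how far it extends. We also do not know whether the exponent in Theorem 3(b) is sharp for links with a cubic component.

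## Appendix: Technical Conditions and Proofs

### Appendix A: Conditions

Fix $c\in(0,1/2]$, $s>0$, and $M\ge2$. Matrix norms are operator norms.

(C1) $\mathbf x\sim N(\mathbf 0,\mathbf I_p)$ and $n^c\le p\le n^{1-c}$. The observations are independent and identically distributed.

(C2) The derivatives of $\ell$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$.

(C3) $(E|Y|^j)^{1/j}\le M\exp(Mj)$ for all $j\ge1$.

(C4) With $\Gamma(W)=\|E(W\mathbf x)\|+\|E\{W(\mathbf x\mathbf x^{\mathrm T}-\mathbf I)\}\|$, both $\Gamma(\varepsilon^2)$ and $\Gamma\{(Y-EY)^2\}$ are at least $1/M$.

The first bound in (C4) says that least squares or principal Hessian directions would work if $\varepsilon$ were observed. It holds, for large $M$, for any fixed nonconstant monotone or U-shaped variance link. The second bound prevents the mean from cancelling this signal. It follows from the first, with a larger $M$, if $\operatorname{dist}(\boldsymbol\alpha_0,\boldsymbol\beta_0)$ is bounded below or $\sup|\ell|$ is small enough.

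(H) Let $q\ge k^3$ be an odd prime, and let $q$ and the number of samples be polynomially bounded in $k$. Draw $\mathbf h$ uniformly from $\{\pm1\}^k$. An LWE sample is a pair $(\mathbf a,o)$, where $\mathbf a$ is uniform on $\mathbb Z_q^k$, $o=\mathbf a^{\mathrm T}\mathbf h+\mathsf e\bmod q$, and $\mathsf e$ is a discrete Gaussian with parameter $k^2$. Every polynomial-size circuit family has advantage tending to zero in distinguishing independent LWE samples from independent uniform pairs.

Micciancio (2018) reduces standard LWE to this version with binary secrets. By Regev (2009), it therefore follows from the worst-case hardness, for quantum circuits, of approximating shortest vector problems within polynomial factors. A polynomial-time estimator may be randomized, and reads the data to polynomially many bits.

### Appendix B: Proofs of Theorems 1–3

A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. Constants $C$ may change from line to line. We write $\|\cdot\|_2$ for the $L^2$ norm, and condition on earlier folds without comment. Lemmas 1–5 are in Appendix C.

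**Proof of Theorem 1.** Let $\eta_n=n^{-s/(2s+d)}$. Take an $\eta_n$-net of the Hölder ball in the supremum norm on $[-\log n,\log n]^d$, and an $n^{-1/s_0}$-net of the index vectors. This gives a finite class $\mathcal F$, bounded by $M$, with a member within $C\eta_n$ of $m$ in $L^2$. By van der Vaart and Wellner (1996, Theorem 2.7.1), $\log|\mathcal F|\prec\eta_n^{-d/s}+p$.

Bernstein's inequality and a union bound show that least squares over $\mathcal F$ satisfies $\|\widehat m-m\|_2^2\prec\eta_n^2+p/n$. Lemma 2 now gives the upper bound.

For the converse, take $m=0$, normal errors, and $\sigma^2(y)=1+y^2$. The Kullback–Leibler divergence between centered normal laws with variances $v_1,v_2\ge1$ is at most $(v_1-v_2)^2/2$. Hence the divergence between the samples for indices $\boldsymbol\beta$ and $\boldsymbol\beta'$ is at most $Cn\|\boldsymbol\beta-\boldsymbol\beta'\|^2$. Apply Fano's inequality to exponentially many (in $p$) unit vectors whose mutual distances lie between $4c_0e_n$ and $Cc_0e_n$, with $c_0$ small. ∎

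**Proof of Theorem 2.** Each step consists of polynomially many averages, normal integrals, and eigendecompositions, and depends on $s$ only through $s_0$. The definitions give
$$\Lambda_n\le\delta_n,\qquad(e_n^2/\Lambda_n)^{\min(s,1)}\le\delta_n.\tag{B.1}$$
Let $f_{\mathbf b}(z)=E(Y\mid\mathbf b^{\mathrm T}\mathbf x=z)$. By Lemma 3, $\|\widehat f_{\mathbf b}-f_{\mathbf b}\|_2^2\prec\Lambda_np^{-2s_0/(2s_0+1)}$. Outside an event of negligible probability, therefore, every direction used satisfies
$$\|\widehat f_{\mathbf b}-f_{\mathbf b}\|_2^2\le\Lambda_n/4.\tag{B.2}$$

*Case 1: the procedure stops at Step 2.* Since $\bar y-EY\prec n^{-1/2}$, Lemma 1 applies to $W=(Y-\bar y)^2$. It gives $\|\widehat{\mathbf H}\|\ge c_1$ and $\Xi:=\|\widehat{\mathbf H}-\mathbf H\|\prec e_n$, where $\mathbf H$ has the form (2.1). Put
$$\mathsf b=|a_1|\operatorname{dist}(\boldsymbol\alpha_0,\boldsymbol\beta_0).$$
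Project the eigenvector equation for $\widetilde{\boldsymbol\beta}$ orthogonally to $\boldsymbol\beta_0$. This gives
$$c_1\operatorname{dist}(\widetilde{\boldsymbol\beta},\boldsymbol\beta_0)\le\mathsf b+\Xi,$$
so it suffices to show that $\mathsf b\prec\delta_n$.

Let $\mathbf P$ project orthogonally to $V$. As $\mathbf H$ has rank at most two, the third singular value of $\widehat{\mathbf H}$ is at most $\Xi$. Hence $\|\mathbf P\mathbf H\|\le2\Xi$. If $\mathsf b>0$, apply $\mathbf P\mathbf H$ to a unit vector that lies in the span of $\boldsymbol\alpha_0,\boldsymbol\beta_0$ and is orthogonal to $\boldsymbol\beta_0$. We obtain
$$\mathsf b\,\operatorname{dist}(\boldsymbol\alpha_0,V)\le2\Xi.$$
If $\operatorname{dist}(\boldsymbol\alpha_0,V)>t_n$, this gives $\mathsf b\le2\Xi/t_n\prec\delta_n$.

Otherwise, some $\mathbf b$ examined in Step 2 has $\operatorname{dist}(\mathbf b,\boldsymbol\alpha_0)\le2t_n$. The stopping rule and (B.2) give $\operatorname{var}\{f_{\mathbf b}(Z)\}\le4\Lambda_n$. Lemma 4 then gives $\operatorname{var}\{m(\mathbf x)\}\le C\delta_n$. The first term of (2.1) is $\mathbf H_{\Delta^2}(\boldsymbol\mu)$ with $\Delta=m-\bar y$, so (C.1) below yields $\mathsf b\le|a_1|\prec\delta_n$.

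*Case 2: the procedure continues.* Put $\varsigma^2=E\psi(Z)^2>\Lambda_n$. The function $\widetilde\psi$ solves Stein's equation $z\widetilde\psi-\widetilde\psi'=\psi$. It satisfies $\sup|\widetilde\psi|\le C\sup|\psi|$, and expansion in Hermite polynomials gives $\|\widetilde\psi\|_2\le\varsigma$.

We have $\boldsymbol\Psi=\widetilde\psi(\mathbf b^{\mathrm T}\mathbf x)\mathbf x-\widetilde\psi'(\mathbf b^{\mathrm T}\mathbf x)\mathbf b$. For smooth $\ell$, integration by parts gives
$$E(Y\boldsymbol\Psi)=E\{\widetilde\psi(\mathbf b^{\mathrm T}\mathbf x)\nabla m(\mathbf x)\},$$
which is parallel to $\boldsymbol\alpha_0$. By uniform approximation, $E(Y\boldsymbol\Psi)$ is parallel to $\boldsymbol\alpha_0$ under (C2) as well. By (B.2),
$$\mathbf b^{\mathrm T}E(Y\boldsymbol\Psi)=E\{f_{\mathbf b}(Z)\psi(Z)\}\ge\varsigma^2-\varsigma\|\widehat f_{\mathbf b}-f_{\mathbf b}\|_2\ge\varsigma^2/2.$$

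Since $E\|\boldsymbol\Psi\|^2\le p\varsigma^2$ and $\|\boldsymbol\Psi\|\prec p^{1/2}$, Bernstein's inequality shows that the average of $Y\boldsymbol\Psi$ has error $\prec\varsigma e_n+p^{1/2}/n\prec\varsigma e_n$. Hence $\operatorname{dist}(\widehat{\boldsymbol\alpha},\boldsymbol\alpha_0)\prec e_n/\Lambda_n^{1/2}$.

Conditional expectation is an $L^2$ projection. So, with the appropriate sign,
$$E\{m(\mathbf x)-f_{\widehat{\boldsymbol\alpha}}(\widehat{\boldsymbol\alpha}^{\mathrm T}\mathbf x)\}^2\le E\{\ell(\boldsymbol\alpha_0^{\mathrm T}\mathbf x)-\ell(\pm\widehat{\boldsymbol\alpha}^{\mathrm T}\mathbf x)\}^2\prec(e_n^2/\Lambda_n)^{\min(s,1)}.$$
By (B.1) and (B.2), $\|\widehat m-m\|_2^2\prec\delta_n$. Lemma 2 completes the proof. ∎

**Proof of Theorem 3.** Fix $0<\kappa<\min\{c,\eta/(2s+5)\}$, and put $k=\lceil n^\kappa\rceil$ and $L=\log n$. Every power of $L$ is $o(k^a)$ for every $a>0$.

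*Step 1: the least favorable laws.* Choose the parameters as follows.

- In case (a), $\theta=1$, $\tau=t_n$, and $\omega=2k/(\theta\tau)$.
- In case (b), $\theta=\tau=n^{-1/(8s+6)}$ and $\omega=2k/(\theta\tau)$.
- In case (c), $\theta=1$, $\tau=0$, and $\omega=2k$.

Put $r=\omega^{-2s}k^{-5}$ and $\gamma=r\theta^2\tau$. In every case,
$$r\le k^{-5},\qquad\gamma\le e_n/k,\qquad r\theta=(2k)^{-2s}k^{-5}\rho_n.\tag{B.3}$$
In case (b) we also have $r\theta^3\le n^{-1/2}/k$.

Write $\mathbf x=(\mathbf z,\mathbf w)$, with $\mathbf z=(z_1,z_2)$ and $\mathbf w\in\mathbb R^{p'}$, $p'=p-2$. Draw $\mathbf u\sim N(\mathbf 0,\mathbf I/p')$ and an independent uniform sign $\iota$. With probability tending to one, $1/2\le\|\mathbf u\|\le2$, and all bounds below are uniform on this event. Define
$$\zeta=\mathbf u^{\mathrm T}\mathbf w,\qquad T=z_2+\tau\zeta,\qquad A=z_1-\iota\theta T,\qquad B=z_1+\iota r\theta T.$$
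Define the phase $\phi$ to be $\omega A$ in cases (a) and (b), and $\omega\zeta$ in case (c). In each case $\phi=\phi_0(\mathbf z)\pm2k\zeta$.

Let $\xi$ be the function in Lemma 5, with $K\ge1/\kappa$. Let $\chi$ be smooth, equal to one on $[-4,4]$, and zero outside $[-5,5]$. Under $P_{\iota,\mathbf u}$, let
$$Y\mid\mathbf x\sim N\big(\{rv(A)\}^{1/2}\chi(A/L)\xi(\phi),\ v(B)\big).$$
The mean has one index in cases (a) and (b), and two orthogonal indices in case (c). Its link has Hölder norm $O(r^{1/2}\omega^sL^C)=o(1)$. The variance link is $v(\lambda\,\cdot)$ with $1\le\lambda=1+o(1)$. Thus (C2)–(C4) hold for large $n$, and $P_{\iota,\mathbf u}\in\mathcal G_d(v)$.

The first two coordinates of $\boldsymbol\beta_0$ are $1/\lambda$ and $\iota r\theta/\lambda$. Consequently,
$$\operatorname{dist}(\check{\boldsymbol\beta},\boldsymbol\beta_0)<r\theta/4\quad\Longrightarrow\quad\operatorname{sign}(\check\beta_1\check\beta_2)=\iota.\tag{B.4}$$

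*Step 2: two types of observations.* Temporarily regard $\phi$ as a free variable. Let $f_\iota(y\mid\mathbf z,\zeta,\phi)$ be the normal density with mean $\{rv(A)\}^{1/2}\xi(\phi)$ and variance $v(B)$, and let $\bar f_\iota=\int_0^1f_\iota\,d\phi$. Put
$$S=(1+r)\{v(z_1)+r\theta^2v''(z_1)T^2/2\},$$
and let $S_0$ be its value at $\zeta=0$. Let $f_*$ and $f_0$ be the densities of $N(0,S)$ and $N(0,S_0)$. Neither depends on $\iota$.

We work on the box $|z_1|,|z_2|\le L$, $|\zeta|\le2L$, $|y|\le Lv(z_1)^{1/2}$, where $\chi(A/L)=1$. Three estimates hold there.

First, the mean of $f_\iota$, the difference $v(B)-S_0$, and each of their derivatives in $(\zeta,\phi)$ are $O(r^{1/2}L^C)$. Hence
$$f_\iota/f_0-1\ \text{ and each of its derivatives in }(\zeta,\phi)\text{ are }O(r^{1/2}L^C).\tag{B.5}$$

Second, expand $\bar f_\iota$ in powers of the amplitude $\{rv(A)\}^{1/2}$. By Lemma 5, its terms through order $K$ agree with those of the density of $N\{0,v(B)+rv(A)\}$. The remainders, divided by $f_0$, are $O(r^{K/2}L^C)=O(n^{-1})$. Taylor's formula gives $v(B)+rv(A)=S+O(r\theta^3L^C)$, with no remainder when $v$ is quadratic. Therefore
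$$(\bar f_\iota-f_*)/f_0=O(n^{-1/2}L^C/k).\tag{B.6}$$

Third, put $Q=(S-S_0)(y^2-S_0)/S_0^2$. This has the form $Q_1(y,\mathbf z)\zeta+Q_2(y,\mathbf z)\zeta^2$, with $Q_1,Q_2=O(\gamma L^C)$. Expanding $f_*$ about $S=S_0$ gives
$$2f_*/f_0-1=\exp(Q)\{1+O(\gamma^2L^C)\}.\tag{B.7}$$

Now consider the decomposition
$$f_\iota+f_*-\bar f_\iota=\tfrac12(2f_*-f_0)+\tfrac12\{f_0+2(f_\iota-\bar f_\iota)\}.$$
Each of the two components integrates to one in $y$ and is positive on the box. Each has negligible absolute mass outside the range of $y$ in the box. Restrict them to that range, renormalize, and call the results $g_1$ and $g_2$.

An observation of *type I* or *type II* has standard normal $\mathbf x$ and response density $g_1$ or $g_2$, respectively, where $g_2$ is evaluated at the actual phase. If $\max(|z_1|,|z_2|,|\zeta|)>L$, which has negligible probability, set $y=0$.

By (B.5) and (B.6), the equal mixture of the two types is at squared Hellinger distance $O(n^{-1}L^C/k^2)$ from $P_{\iota,\mathbf u}$. We may therefore replace the sample by $n$ draws from the mixture, at a total variation cost of $o(1)$. The type I law does not involve $\iota$.

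*Step 3: the type I observations leave a nearly normal posterior.* Put $\varrho=p/(16n)$. We mark the type I observations at random, as follows. An observation with $\max(|z_1|,|z_2|,|\zeta|)>L$ is always marked. Any other is left unmarked with probability
$$(1-\varrho)f_0\exp(Q)/g_1.$$
By (B.3), $\gamma^2L^C=o(\varrho)$. So (B.7) shows that this probability lies in $[1-2\varrho,1]$. With probability tending to one, at most $p'/2$ observations are marked.

Let $\mathcal D$ consist of the type I observations, their marks, and the values $\zeta_i$ of the marked ones. The likelihood factor of a marked observation depends on $\mathbf u$ only through its disclosed $\zeta_i$. The factor of an unmarked observation is exactly $(1-\varrho)f_0\exp(Q)1(|\zeta_i|\le L)$.

The posterior $\Pi$ of $\mathbf u$ given $\mathcal D$ therefore lives on the affine space $\{\mathbf w_i^{\mathrm T}\mathbf u=\zeta_i\text{ for marked }i\}$. On that space its density is proportional to
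$$\exp\Big[-\frac{p'\|\mathbf u\|^2}2+\sum_{i\text{ unmarked}}\{Q_{1i}\mathbf w_i^{\mathrm T}\mathbf u+Q_{2i}(\mathbf w_i^{\mathrm T}\mathbf u)^2\}\Big]\,1\{G(\mathbf u)\le L\},\tag{B.8}$$
where $G(\mathbf u)=\max_{i\text{ unmarked}}|\mathbf w_i^{\mathrm T}\mathbf u|$.

Given $\mathbf u$, the matrices $1(i\text{ unmarked})Q_{2i}\mathbf w_i\mathbf w_i^{\mathrm T}$ are independent. Since $\int_{\mathbb R}Q_2f_0\,dy=0$, the conditional mean of $1(i\text{ unmarked})Q_{2i}$ given $\mathbf x_i$ is $O(\gamma^2L^C)$ plus a negligible term. The matrix Bernstein inequality and (B.3) give
$$\Big\|\sum_{i\text{ unmarked}}Q_{2i}\mathbf w_i\mathbf w_i^{\mathrm T}\Big\|\prec n\gamma^2+\gamma(np)^{1/2}+1\prec p/k.$$
Thus, with probability tending to one, (B.8) without its indicator defines a normal law $\widetilde\Pi=N(\mathbf m,\boldsymbol\Sigma)$. Here $\boldsymbol\Sigma$ has rank at least $p'/2$, and its nonzero eigenvalues lie in $[1/(2p'),2/p']$.

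It remains to remove the indicator. Under the joint law, $G(\mathbf u)\le L/2$ and $\max_i\|\mathbf w_i\|^2\le2p'$ with probability tending to one. By Markov's inequality, $\Pi(G\le L/2)\ge1/2$ with probability tending to one. Equivalently,
$$\widetilde\Pi(G\le L)\le2\widetilde\Pi(G\le L/2).$$

Under $\widetilde\Pi$, $G$ is a 2-Lipschitz function of a standard normal vector. The Gaussian isoperimetric inequality (Borell (1975)) states that the $t$-neighborhood of a set of standard normal measure $\Phi(x)$ has measure at least $\Phi(x+t)$. Writing $\widetilde\Pi(G\le L/2)=\Phi(x)$, we obtain
$$\Phi(x+L/4)\le\widetilde\Pi(G\le L)\le2\Phi(x).$$
The ratio $\Phi(x+L/4)/\Phi(x)$ decreases in $x$, and exceeds 2 at $x=-1$ for large $n$. So $x\ge-1$, and $\widetilde\Pi(G\le L)\ge\Phi(L/4-1)\to1$. Hence drawing $\mathbf u$ from $\widetilde\Pi$ instead of $\Pi$ changes the joint law of $(\mathcal D,\mathbf u)$ by $o(1)$ in total variation.

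Given $\mathcal D$, let $\mathbf D$ be a $p'\times k$ matrix with independent $N(\mathbf 0,\boldsymbol\Sigma/k)$ columns. For every $\mathbf h\in\{\pm1\}^k$,
$$\mathbf u=\mathbf m+\mathbf D\mathbf h\sim\widetilde\Pi.\tag{B.9}$$
Since $k=o(p')$, we also have $\mathbf D^{\mathrm T}\mathbf D\succeq\mathbf I/(8k)$ with probability tending to one.

*Step 4: type II observations from LWE samples.* Expand $2\chi(4\zeta/L)(f_\iota-\bar f_\iota)/f_0$ in a Fourier series, with period 1 in $\phi$ and period $4L$ in $\zeta\in[-2L,2L]$. Index the terms by $(j,l)$. Those with $j=0$ vanish. By (B.5), the others have coefficients $O\{r^{1/2}L^{C_a}(|j|+|l|)^{-a}\}$ for every $a$.

Keep the $N=2k(2k+1)$ terms with $1\le|j|\le k$ and $|l|\le k$. The remainder is negligible. Substituting $\phi=\phi_0(\mathbf z)\pm2k\zeta$, we have for $|\zeta|\le L$, up to a negligible error,
$$g_2/f_0=1+\sum_{j,l}\operatorname{Re}\{c_{jl}(y,\mathbf z)\exp(2\pi\mathrm i\nu_{jl}\zeta)\},\qquad\nu_{jl}=\pm2kj+l/(4L).\tag{B.10}$$
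Here $|\nu_{jl}|\ge k$, and $N\max|c_{jl}|=O(k^{-1/2}L^C)=o(1)$. The integral of $c_{jl}f_0$ over the range of $y$ is negligible, because this is true of $f_\iota-\bar f_\iota$.

Take a prime $q\in[n^6,2n^6]$. Given $(\iota,\mathbf m,\mathbf D)$ and one pair $(\mathbf a,o)$, generate an observation as follows.

(i) Draw $\mathbf z$ standard normal and $(j,l)$ uniformly from the retained indices. Put $\nu=\nu_{jl}$. Put $\widetilde{\mathbf a}=(\mathbf a+\mathbf U)/q$, with $\mathbf U$ uniform on $[0,1)^k$.

(ii) Draw $\mathbf v_1\sim N(\mathbf 0,\nu^2\mathbf D^{\mathrm T}\mathbf D-L^2\mathbf I)$, which is possible since $k/8\ge L^2$. Draw $\mathbf v_2\sim N(\mathbf 0,L^2\mathbf I)$ conditionally on $\mathbf v_1+\mathbf v_2\equiv\widetilde{\mathbf a}\bmod1$. This can be done one coordinate at a time.

(iii) Draw $\mathbf w\sim N(\mathbf 0,\mathbf I)$ conditionally on $\nu\mathbf D^{\mathrm T}\mathbf w=\mathbf v_1+\mathbf v_2$. Put $\Theta=o/q+\nu\mathbf m^{\mathrm T}\mathbf w$.

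(iv) Draw $y$ from the density proportional to
$$f_0\big[1+N\operatorname{Re}\{c_{jl}(y,\mathbf z)\exp(2\pi\mathrm i\Theta)\}\big]$$
on the range of $y$ in the box. Set $y=0$ if $\max(|z_1|,|z_2|)>L$.

The vector $\widetilde{\mathbf a}$ is uniform modulo one. By Poisson summation, the fractional part of $N(0,L^2)$ is uniform up to a negligible error in total variation. Up to such an error, then, $\mathbf v_1$ and $\mathbf v_2$ are independent normal vectors. So $\mathbf w$ is standard normal and independent of $(\mathbf z,j,l)$, again up to a negligible error. The normalizing constant in (iv) differs negligibly from one.

Suppose that $(\mathbf a,o)$ is an LWE sample with secret $\mathbf h$, and define $\mathbf u$ by (B.9). Since $\mathbf h$ has integer entries,
$$\Theta\equiv\nu\,\mathbf u^{\mathrm T}\mathbf w+(\mathsf e-\mathbf U^{\mathrm T}\mathbf h)/q\pmod1.$$
The last term is $O(n^{-3})$, except with negligible probability. Averaging over $(j,l)$ and using (B.10), we see that the output is within $O(n^{-3})$ in total variation of a type II observation for $(\iota,\mathbf u)$.

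Suppose instead that $o$ is uniform. Then $\exp(2\pi\mathrm i\Theta)$ has mean zero given $(\mathbf z,\mathbf w,j,l)$. Up to a negligible error, the output has standard normal $\mathbf x$ and response density $f_0$, whatever the value of $\iota$.

*Step 5: the distinguisher.* Given $n$ pairs $(\mathbf a,o)$, proceed as follows. Draw $\iota$, and assign types to the $n$ observations by fair coins. Generate $\mathcal D$ using an auxiliary draw of $\mathbf u$, and discard that draw. Compute $(\mathbf m,\boldsymbol\Sigma)$ from (B.8), and draw $\mathbf D$. Reject if the bounds on $\boldsymbol\Sigma$ or $\mathbf D$ in Step 3 fail. Generate the type II observations by Step 4, apply $\check{\boldsymbol\beta}$ to the combined sample, and accept if $\operatorname{sign}(\check\beta_1\check\beta_2)=\iota$.

This requires linear algebra, one-dimensional sampling, and two-dimensional integrals of functions with polynomially bounded derivatives. The fixed functions $v$, $\xi$, and $\chi$ can be tabulated within the circuit. All operations can thus be performed by a circuit of size polynomial in $n$, and hence in $k$, with total error $o(1)$.

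For uniform pairs, the sample is within $o(1)$ of being independent of $\iota$. The acceptance probability is then at most $1/2+o(1)$.

For LWE pairs, Steps 2–4 show that the sample is within $o(1)$ of $n$ draws from $P_{\iota,\mathbf u}$, with $\mathbf u$ drawn from its prior. By (B.4), the acceptance probability is at least
$$1-\sup_{P\in\mathcal G_d(v)}P\{\operatorname{dist}(\check{\boldsymbol\beta},\boldsymbol\beta_0)\ge r\theta/4\}-o(1).$$
Hypothesis (H) forces this supremum to be at least $1/2-o(1)$. Finally, (B.3) and the choice of $\kappa$ give $r\theta/4\ge n^{-\eta}\rho_n$ for large $n$. ∎

### Appendix C: Auxiliary results

We use Bernstein's inequality in its scalar and matrix forms (Tropp (2012)). For independent centered matrices $\mathbf X_i$ of polynomial dimension, with $\|\mathbf X_i\|\le R$, it gives
$$\Big\|\sum\mathbf X_i\Big\|\prec R+\max\Big(\Big\|\sum E\mathbf X_i\mathbf X_i^{\mathrm T}\Big\|,\Big\|\sum E\mathbf X_i^{\mathrm T}\mathbf X_i\Big\|\Big)^{1/2}.$$
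Scalar factors with all moments bounded may first be truncated at $n^\eta$, and $\|\mathbf x\|^2$ at $2p$. This changes expectations and probabilities only negligibly.

If $|\Delta|\le2M$ and $\|\boldsymbol\mu\|\le T_0$, then Hölder's inequality, applied in each fixed direction, gives for every $j>1$
$$\|\mathbf H_{\Delta^2}(\boldsymbol\mu)\|+\Gamma(\Delta^2)\le C_j(E\Delta^2)^{1-1/j}.\tag{C.1}$$

**Lemma 1.** *Let $W=\{Y-\widehat m(\mathbf x)\}^2$, where $\widehat m$ is fixed, $|\widehat m|\le M$, and $\Gamma(W)\ge1/(2M)$. The Hessian routine returns $\widehat{\mathbf H}$ with $\|\widehat{\mathbf H}-\mathbf H_W(\boldsymbol\mu)\|\prec e_n$ for some $\|\boldsymbol\mu\|\le T_0$. Except with negligible probability, $\|\widehat{\mathbf H}\|\ge c_1$ for a constant $c_1>0$.*

*Proof.* Bernstein's inequality shows that the average of $W\mathbf x$, and each of the $n+1$ sample matrices, has error $\prec e_n$. It remains to find a grid point at which $\|\mathbf H_W\|$ is bounded below. The origin serves if $\|\mathbf H_W(\mathbf 0)\|\ge1/(4M)$.

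Otherwise $\|E(W\mathbf x)\|\ge1/(4M)$, so $\mathbf g^{\mathrm T}E(W\mathbf x)\ge1/(8M)$. The function $F(t)=F_W(-t\mathbf g)$ is nonnegative, with $F(0)\le T_0/(16M)$ and $F'(0)\le-1/(8M)$. Taylor's formula at $T_0$ forces $F''\ge1/(8MT_0)$ somewhere on $[0,T_0]$. As $F'''$ is bounded on this interval, half this bound holds at a grid point. ∎

**Lemma 2.** *Suppose that $\widehat m$ is computed from earlier folds, $|\widehat m|\le M$, and $\|\widehat m-m\|_2^2\prec b_n$, where $n^{-1}\le b_n\le n^{-a}$ for some $a>0$. Then the leading eigenvector of the Hessian of $W=(Y-\widehat m)^2$ has error $\prec e_n+b_n$.*

*Proof.* We have $E(W\mid\mathbf x)=\sigma^2(\boldsymbol\beta_0^{\mathrm T}\mathbf x)+(\widehat m-m)^2$. By (C4) and (C.1), Lemma 1 applies, and $\|\widehat{\mathbf H}-a_2\boldsymbol\beta_0\boldsymbol\beta_0^{\mathrm T}\|\prec e_n+b_n$ for some scalar $a_2$. Project the eigenvector equation orthogonally to $\boldsymbol\beta_0$, and use $\|\widehat{\mathbf H}\|\ge c_1$. ∎

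**Lemma 3.** *Over $\mathcal P_1$, and for each unit vector $\mathbf b$, $\|\widehat f_{\mathbf b}-f_{\mathbf b}\|_2^2\prec n^{-2s_0/(2s_0+1)}$.*

*Proof.* With $\rho=\mathbf b^{\mathrm T}\boldsymbol\alpha_0$, we have $f_{\mathbf b}(z)=E\ell\{\rho z+(1-\rho^2)^{1/2}Z\}$. This function is bounded by $M$ and is Hölder of order $s_0$. Replacing it by its bin averages costs $O(h^{2s_0})$ in squared norm.

On a bin of probability $p_J$, Bernstein's inequality gives an error $\prec(np_J)^{-1/2}+(np_J)^{-1}$. After clipping, the squared error is $\prec(np_J)^{-1}$. Weighting by $p_J$ and summing over the $O(h^{-1}\log n)$ bins gives $\prec(nh)^{-1}$. The region outside the bins contributes negligibly. ∎

**Lemma 4.** *Over $\mathcal P_1$, if $\operatorname{dist}(\mathbf b,\boldsymbol\alpha_0)\le2t\le1/2$, then $\operatorname{var}\{m(\mathbf x)\}\le C[\operatorname{var}\{f_{\mathbf b}(Z)\}+t^{2s}]$.*

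*Proof.* Let $\ell_j$ be the coefficients of $\ell$ in the orthonormal Hermite basis, and put $J=\lceil t^{-2}\rceil$. With $\rho^2=(\mathbf b^{\mathrm T}\boldsymbol\alpha_0)^2\ge1-4t^2$,
$$\operatorname{var}\{f_{\mathbf b}(Z)\}=\sum_{j\ge1}\ell_j^2\rho^{2j}\ge C^{-1}\sum_{j=1}^J\ell_j^2.$$

To bound the remaining coefficients, fix an integer $a>s$. Convolve $\ell$ with a smooth, compactly supported kernel of order $a$ and bandwidth $t$. The result $\bar\ell$ satisfies $\sup|\ell-\bar\ell|\le Ct^s$ and $\sup|\bar\ell^{(a)}|\le Ct^{s-a}$. Since $\sum_jj(j-1)\cdots(j-a+1)\bar\ell_j^{\,2}=E\bar\ell^{(a)}(Z)^2$, we obtain, for $J\ge a$,
$$\sum_{j>J}\ell_j^2\le Ct^{2s}+CJ^{-a}t^{2s-2a}\le Ct^{2s}.$$
If $J<a$, then $t$ is bounded below and the claim is immediate. ∎

**Lemma 5.** *For every $K$ there is an infinitely differentiable function $\xi$ of period one with $\int_0^1\xi^j=EZ^j$ for $j=1,\dots,K$.*

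*Proof.* The $K$-point Gauss–Hermite rule has distinct nodes $y_i$ and positive weights $\pi_i$, and it reproduces these moments. Partition the circle into arcs of lengths $\pi_i$. Let $\chi_i^{(a)}$ be smooth approximations of their indicators, converging boundedly as $a\to0$.

The polynomial map
$$(x_1,\dots,x_K)\mapsto\Big\{\int_0^1\Big(\sum_ix_i\chi_i^{(a)}\Big)^j\Big\}_{j\le K}$$
converges coefficientwise to $(\sum_i\pi_ix_i^j)_{j\le K}$. At the nodes, the limit has the nonsingular Vandermonde-type Jacobian $(j\pi_iy_i^{j-1})$. By the inverse function theorem, the map takes the required value for small $a$. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207-216.

Brakerski, Z. and Döttling, N. (2020). Hardness of LWE on general entropic distributions. In *EUROCRYPT 2020*.

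Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. In *COLT 2020*.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. In *STOC 2021*.

Cai, T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.* **100**, 126-136.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Diakonikolas, I., Kane, D. M., Manurangsi, P. and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. In *NeurIPS 2022*.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Fan, J. and Yao, Q. (1998). Efficient estimation of conditional variance functions in stochastic regression. *Biometrika* **85**, 645-660.

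Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In *FOCS 2022*.

Hall, P. and Carroll, R. J. (1989). Variance function estimation in regression: the effect of estimating the mean. *J. Roy. Statist. Soc. Ser. B* **51**, 3-14.

Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* **84**, 986-995.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *J. Amer. Statist. Assoc.* **87**, 1025-1039.

Micciancio, D. (2018). On the hardness of learning with errors with binary secrets. *Theory Comput.* **14**(13), 1-17.

Na, S. and Kolar, M. (2021). High-dimensional index volatility models via Stein's identity. *Bernoulli* **27**, 794-817.

Peikert, C. (2010). An efficient and parallel Gaussian sampler for lattices. In *CRYPTO 2010*.

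Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* **56**(6), Article 34.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589-3618.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. In *NeurIPS 2021*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Wang, L., Brown, L. D., Cai, T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646-664.

Zhu, L., Dong, Y. and Li, R. (2013). Semiparametric estimation of conditional heteroscedasticity via single-index modeling. *Statist. Sinica* **23**, 1235-1255.
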